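# Blind Deconvolution via Mirror Descent: Linear Convergence to Local Minimizers for Almost Every Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total variation blind deconvolution with the kernel constrained to the simplex. Ravi, Mehta and Singh proposed a mirror descent method for this problem, PRIDA, and stated that it avoids strict saddles when the loss has a bounded Hessian. We prove that for almost every observed image, a centered version of PRIDA converges linearly from every starting point. From almost every starting point, the limit is a local minimizer with quadratic growth, and the run is stable under noise uniformly in time. The loss is not perturbed, and no strict saddle property or strict complementarity is assumed. The results cover exact total variation under full convolution, and smoothed total variation under full, circular or valid convolution. An example shows that some observations must be excluded.

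## 1 Introduction

Blind deconvolution asks for a sharp image and a blur kernel, given only a noisy version of their convolution. A standard approach minimizes a least squares loss with a total variation (TV) penalty [1]. This loss is nonconvex, and the answer depends strongly on the algorithm [12].

Ravi, Mehta and Singh [13] update the image by gradient descent and the kernel by entropic mirror descent. Their main theorem assumes a bounded Hessian and asserts almost sure convergence to a local minimizer, in the sense that strict saddles are avoided. The accompanying rate is $O(1/T)$. However, the TV loss is not differentiable, and a stationary point that is not a strict saddle need not be a local minimizer.

**Contribution.** For almost every observation, we prove (1) **linear convergence** from every starting point, (2) convergence to a **local minimizer with quadratic growth** from almost every starting point, and (3) **robustness over the entire run**. Step sizes may vary over time and across kernel entries. The main new ingredient is that variation of the observation alone removes every degeneracy that could obstruct the algorithm, even where the linearized convolution is not injective.

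### 1.1 Prior Work

Lee et al. [7] show that mirror descent avoids interior strict saddles. Panageas, Piliouras and Wang [11] obtain second-order stationarity for multiplicative weights on simplices, and Muşat and Boumal [9] treat saddle avoidance with time-varying steps. These results do not establish local minimality.

Convergence of the iterates to a stationary point was recently proved for subanalytic objectives by Chen and So [3] and by Chen, Fan and So [2]. A linear rate is obtained in [3] by assuming a scaled Łojasiewicz exponent of $1/2$, which follows from the usual exponent $1/2$ together with strict complementarity. We need neither assumption.

The closest general results are those of Drusvyatskiy, Ioffe and Lewis [5] and Davis and Drusvyatskiy [4]. They give nondegeneracy, and convergence of Euclidean proximal methods to local minimizers, after a generic *linear term is added to the objective*. This does not cover our loss, whose linear term is zero. We borrow the relaxed proximal step from [4], and the use of the Minty variable (a point plus a subgradient) from [5].

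For blind inverse problems with smooth priors, Nguyen, Pauwels and Weiss [10] prove local stability under Morse–Bott and identifiability hypotheses. Kohn et al. [6] organize the critical points of unregularized linear convolutional networks by root multiplicities of polynomials, an idea we also use.

## 2 The Blind Deconvolution Problem

Let $f\in\mathbb R^n$ be the image, $k$ a kernel in the probability simplex $\Delta\subset\mathbb R^s$, and $b\in\mathbb R^m$ the observation. With $x=(f,k)$, the problem is

$$\min_{x\in\mathbb R^n\times\Delta}\ \mathcal L(x):=\ell(x)+R_1(f),\qquad \ell(x):=\tfrac12\|f*k-b\|^2+R_0(f).$$

**Component 1) The regularizer.** The functions $R_0,R_1:\mathbb R^n\to[0,\infty)$ are convex and vanish on constant images, and $R_0$ is $C^2$. Both are semialgebraic or, more generally, definable in one o-minimal structure on the real field. Thus $R_1$ can be isotropic or anisotropic TV, or TV based on any $p$-norm. A typical $R_0$ is smoothed TV,
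$$\lambda\sum_{\text{pixels}}\Big(\sqrt{\|\nabla f\|^2+\varepsilon^2}-\varepsilon\Big),\qquad\lambda,\varepsilon>0.$$

**Component 2) The convolution.** We work in either of two settings, each with a set $\mathcal B$ of admissible observations.

- **(Full)** The arrays $f,k$ live on finite sets $\Omega,\Gamma\subset\mathbb Z^d$, and $f*k$ is observed on all of $\Omega+\Gamma$. Here $\mathcal B=\{b:\langle b,\mathbf 1*e_i\rangle>0\text{ for all }i\}$, which contains every $b$ with positive entries.
- **(Smooth)** The convolution is circular, or valid (observed at the $m\ge2$ pixels $p$ with $p-\Gamma\subset\Omega$). We require $R_1=0$ and $\ker\nabla^2R_0(f)=\mathbb R\mathbf 1$ for all $f$, as holds for smoothed TV on a connected grid. Here $\mathcal B=\mathbb R^m$.

Sublevel sets of $\mathcal L$ are compact. In (Full), $f*k\ne0$ for $f\ne0$, so $\|f*k\|\ge c\|f\|$ by compactness. In (Smooth), $R_0$ is invariant under adding constants and is strictly convex on $\mathbf 1^\perp$ with a minimum at $0$. It is therefore coercive on $\mathbf 1^\perp$, and the data term controls the mean of $f$ because $\mathbf 1*k=\mathbf 1$.

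## 3 The Centered PRIDA Algorithm

Let $\operatorname{prox}(w)=\arg\min_u R_1(u)+\frac12\|u-w\|^2$. Define $g=(g_f,g_k)$ by
$$g_f=f-\operatorname{prox}(f-\nabla_f\ell),\qquad g_k=\nabla_k\ell-\langle k,\nabla_k\ell\rangle\mathbf 1,$$
and write $g_i$ for the entries of $g_k$.

> **Algorithm 1 (Centered PRIDA).** Choose $f^0\in[0,1]^n$ and $k^0\in\Delta$ with positive entries. For $t=0,1,\dots$, set
> $$f^{t+1}=f^t-\eta_f^t\,g_f(x^t),\qquad k_i^{t+1}=\frac{k_i^t\exp(-\eta_i^tg_i(x^t))}{\sum_jk_j^t\exp(-\eta_j^tg_j(x^t))}.$$

We denote one iteration by $T_\eta$. If $R_1=0$ and the kernel entries share a step size, this is exactly PRIDA.

Call a feasible $x$ a *fixed point* if $g_f=0$ and $k_ig_i=0$ for all $i$. It is *stationary* (a KKT point) if in addition $g_k\ge0$.

**Why center the gradient?** Suppose the uncentered update, with constant and pairwise distinct $\eta_i$, converges to a stationary point. On the support of the limiting kernel, $\eta_i\partial_{k_i}\ell$ must be constant, and $\partial_{k_i}\ell$ must equal a constant $\mu$. Stationarity in $f$ and convexity give $\mu=\langle f*k-b,f*k\rangle\le-(R_0+R_1)(f)$. So either the kernel has a single nonzero entry or the regularizer vanishes at $f$. Centering removes this obstruction.

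**Step sizes.** Choose $\rho$ such that $\|f\|<\rho$ whenever $\mathcal L(f,k)\le\max_{[0,1]^n\times\Delta}\mathcal L$. Let $L\ge1$ bound $\|g\|$, $\|\nabla^2\ell\|$ and the Lipschitz constant of $g$ on the compact set $X=\{\|f\|\le\rho+1\}\times\Delta$. Such an $L$ always exists, since prox is nonexpansive.

## 4 Convergence, Robustness, and Sharpness

At a fixed point, put
$$r=f*k-b,\qquad \xi=-\nabla_f\ell\in\partial R_1(f),\qquad w=f+\xi,$$
$$I=\{i:k_i>0\}\ \subset\ J=\{i:g_i=0\}.$$
Suppose prox is $C^1$ near $w$. Its Jacobian $P$ at $w$ is symmetric with spectrum in $[0,1]$, because prox is a nonexpansive gradient of a convex function. Let $V=\operatorname{range}P$ and $S=(P|_V)^{-1}-\mathrm{Id}\succeq0$.

Let $U_I$ be the space of sum-zero vectors supported in $I$, and set $\mathcal T_I=V\times U_I$. Define $U_J$ and $\mathcal T_J$ likewise. For $\delta=(u,v)$ write $A\delta=u*k+f*v$. The *reduced Hessian* is the following form on $\mathcal T_J$:
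$$\begin{aligned}H(\delta,\bar\delta)&=\langle Su,\bar u\rangle+\langle\nabla^2\ell\,\delta,\bar\delta\rangle\\&=\langle(S+\nabla^2R_0)u,\bar u\rangle+\langle A\delta,A\bar\delta\rangle+\langle r,u*\bar v+\bar u*v\rangle.\end{aligned}\tag{1}$$
Let $\mathcal N=\{\delta\in\mathcal T_J:H(\delta,\bar\delta)=0\text{ for all }\bar\delta\in\mathcal T_I\}$. The analysis rests on the following description of the landscape.

**Lemma 1.** *There is a closed null set $\mathcal E\subset\mathbb R^m$, depending only on the convolution and on $R_0,R_1$, such that each $b\in\mathcal B\setminus\mathcal E$ has finitely many fixed points. At each of them, prox is $C^1$ near $w$ and $H$ is nondegenerate on $\mathcal T_I$. Moreover, $J=I$ in (Full), and $H$ is negative definite on $\mathcal N$ in (Smooth).*

The proof is in the Appendix. If $b$ contains noise with a density, such as Gaussian noise, then $b\notin\mathcal E$ almost surely, whatever the true image and kernel are.

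**Theorem 2.** *Assume (Full) or (Smooth), let $b\in\mathcal B\setminus\mathcal E$, and let all step sizes lie in $[\eta_0,1/(2L)]$ for some $\eta_0>0$.*

*(a) From every starting point, Algorithm 1 converges to a stationary point $x^\star$ with $g_j(x^\star)>0$ whenever $k_j^\star=0$. For some $C>0$ and $\theta\in(0,1)$,*
$$\|x^t-x^\star\|+\mathcal L(x^t)-\mathcal L(x^\star)\le C\theta^t.$$

*(b) Fix the sequence of step sizes. For almost every starting point, $H$ is positive definite on $\mathcal T_I$ at $x^\star$, and there is $c>0$ such that*
$$\mathcal L(x)\ge\mathcal L(x^\star)+c\|x-x^\star\|^2\quad\text{for all feasible }x\text{ near }x^\star.$$

**Proof.** Steps 1 and 2 establish convergence and strict complementarity. Step 3 builds a quadratic form that works for all step sizes at once, and Steps 4 and 5 draw the conclusions. The positive constants $c,C$ may change from line to line.

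*Step 1: Descent.* Let $\|f\|\le\rho$ and $k\in\Delta$. Then $x^+=T_\eta x$ lies in $X$. The point $p=f-g_f$ satisfies $g_f-\nabla_f\ell\in\partial R_1(p)$, and $f^+=(1-\eta_f)f+\eta_fp$. By convexity,
$$R_1(f^+)-R_1(f)+\langle\nabla_f\ell,f^+-f\rangle\le-\eta_f\|g_f\|^2\le-2L\|f^+-f\|^2.$$

Put $\epsilon_i=e^{-\eta_ig_i}-1$, $\bar\epsilon=\sum_ik_i\epsilon_i$ and $Z=1+\bar\epsilon$. Since $|\eta_ig_i|\le\frac12$, we have $e^{-1/2}\le Z\le e^{1/2}$ and $g_i\epsilon_i\le-2Le^{-1/2}\epsilon_i^2$. Using $\sum_ik_ig_i=0$,
$$\langle\nabla_k\ell,k^+-k\rangle=Z^{-1}\sum_ik_ig_i\epsilon_i\le-\frac{2L}{e}Z^{-2}\sum_ik_i\epsilon_i^2.$$

Let $D=\|f^+-f\|^2+Z^{-2}\sum_ik_i\epsilon_i^2$. From $k_i^+-k_i=k_i(\epsilon_i-\bar\epsilon)/Z$ we get $\|x^+-x\|^2\le D$. The Taylor remainder of $\ell$ is therefore at most $LD/2$. As $2/e-1/2>1/5$ and the steps are at least $\eta_0$,
$$\mathcal L(x^+)\le\mathcal L(x)-\tfrac L5D,\qquad D\ge c\Big(\|g_f\|^2+\sum_ik_ig_i^2\Big).\tag{2}$$

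*Step 2: The limit.* By (2) and induction, the run stays in $\{\|f\|<\rho\}$ and $\sum_tD_t<\infty$. Hence $x^{t+1}-x^t\to0$, and every accumulation point is a fixed point. There are finitely many fixed points, so $x^t$ converges to one of them, $x^\star$. From now on $I,J,H$ refer to $x^\star$.

For $i\in I$ and $j\notin I$, the quantity $\log(k_j^t/k_i^t)$ tends to $-\infty$. Its increments are
$$\eta_i^tg_i(x^t)-\eta_j^tg_j(x^t).\tag{3}$$
If $g_j(x^\star)<0$, they are eventually positive, which is impossible. So $x^\star$ is stationary.

We claim that $J=I$. In (Full) this is part of Lemma 1. In (Smooth), $V=\mathbb R^n$, $H=\nabla^2\ell$ and $\mathcal T_J=\mathcal T_I\oplus\mathcal N$. Put $\kappa=\sum_{j\notin J}k_j^t$ and write
$$x^t-x^\star=a+d+\Big(0,\sum_{j\notin J}k_j^t(e_j-k^\star)\Big),\qquad a\in\mathcal T_I,\ d\in\mathcal N.$$
Since $H$ is negative definite on $\mathcal N$, Taylor's formula gives, for large $t$,
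$$0\le\mathcal L(x^t)-\mathcal L(x^\star)\le C(\kappa+\|a\|^2)-c\|d\|^2.$$
Thus both $\mathcal L(x^t)-\mathcal L(x^\star)$ and $\|x^t-x^\star\|^2$ are $O(\kappa+\|a\|^2)$.

By (2), $\kappa=O(D_t)$, because $g_j(x^\star)\ne0$ for $j\notin J$. Also by (2), $\langle\nabla\ell(x^t),\delta\rangle=O(\sqrt{D_t})$ uniformly over unit vectors $\delta\in\mathcal T_I$. On the other hand,
$$\langle\nabla\ell(x^t),\delta\rangle=H(a,\delta)+O(\kappa)+o(\|a\|+\sqrt\kappa).$$
Nondegeneracy of $H$ on $\mathcal T_I$ yields $\|a\|^2=O(D_t)$.

So $\mathcal L(x^t)-\mathcal L(x^\star)=O(D_t)$. By (2) this gap decays geometrically, and hence so do $D_t$ and $\|x^t-x^\star\|$. For $j\in J\setminus I$, the increments (3) would then be summable, a contradiction. The claim follows.

*Step 3: A common quadratic form.* Indefinite quadratic Lyapunov functions are a classical tool in hyperbolic dynamics [8]. We construct one at any stationary point $x^\star=(f,k)$ with $J=I$.

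Near $x^\star$ in the affine space $\{\mathbf 1^\top k=1\}$, the map $T_\eta$ is $C^1$, with derivative jointly continuous in $(\eta,x)$. Let $\Lambda$ be its Jacobian at $x^\star$. The image component of $\Lambda\delta$ is
$$(1-\eta_f)u+\eta_fP\big(u-(\nabla^2\ell\,\delta)_f\big).$$
Let $\nu(\delta)=(\Pi_{V^\perp}u,(v_j)_{j\notin I})$, where $\Pi_{V^\perp}$ is the orthogonal projection. Then $\ker\nu=\mathcal T_I$. The map $\Lambda$ multiplies the components of $\nu$ by $1-\eta_f$ and $e^{-\eta_jg_j}$, respectively. Consequently $\mathcal T_I$ is invariant, and $\|\nu(\Lambda\delta)\|^2\le(1-c)\|\nu(\delta)\|^2$ uniformly in $\eta$.

Regard $H$ as a symmetric operator on $\mathcal T_I$. Differentiating the update gives $\Lambda=\mathrm{Id}-GH$ there, where $G=\operatorname{diag}(\eta_fP,G_k)$ and
$$G_k=(\mathrm{Id}-k\mathbf 1^\top)\operatorname{diag}(\eta_ik_i)(\mathrm{Id}-\mathbf 1k^\top).$$
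The matrix $G_k$ has range in $U_I$, and $\langle G_kv,v\rangle=\sum_i\eta_ik_i(v_i-\langle k,v\rangle)^2$. So $0\prec G_k\preceq\mathrm{Id}/(2L)$ on $U_I$. For $d=(u,v)\in\mathcal T_I$, it follows that
$$\langle G^{-1}d,d\rangle\ge\langle Su,u\rangle+2L\|d\|^2\ge H(d,d).$$
Taking $d=GH\delta$ with $\delta\in\mathcal T_I$, we obtain
$$H(\Lambda\delta,\Lambda\delta)=H(\delta,\delta)-2\langle G^{-1}d,d\rangle+H(d,d)\le H(\delta,\delta)-c\|\delta\|^2.$$
Here $c$ is uniform because $H$ is invertible and $\eta$ ranges over a compact set.

Let $\pi$ be the orthogonal projection onto $\mathcal T_I$, and define $Q(\delta)=H(\pi\delta,\pi\delta)+N\|\nu(\delta)\|^2$. Since $\|\delta-\pi\delta\|\le C\|\nu(\delta)\|$,
$$Q(\Lambda\delta)-Q(\delta)\le-c\|\pi\delta\|^2+C\|\pi\delta\|\|\nu(\delta)\|+(C-cN)\|\nu(\delta)\|^2.$$
For large $N$, this is at most a negative multiple of $\|\delta\|^2$. By continuity of the derivative, there is a closed ball $\mathbb B$ around $x^\star$ such that
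$$Q(T_\eta x-T_\eta\bar x)\le Q(x-\bar x)-c\|x-\bar x\|^2\tag{4}$$
for all $x,\bar x\in\mathbb B$ and all admissible $\eta$.

*Step 4: The rate.* Let $\delta_t$ be the difference of two runs that use the same steps and stay in $\mathbb B$ for $t\ge t_0$. Since $Q(\delta_t)$ is bounded, (4) gives $\sum_t\|\delta_t\|^2<\infty$. Thus $Q(\delta_t)$ decreases to $0$, and
$$c\|\delta_t\|^2\le Q(\delta_t)\le C\|\delta_t\|^2\qquad(t\ge t_0).\tag{5}$$
By (4) and (5), $\delta_t$ decays geometrically. Taking the constant run $x^\star$ as one of the two proves (a), since $\mathcal L$ is locally Lipschitz.

*Step 5: Local minimality.* Suppose $H(\delta,\delta)<0$ for some $\delta\in\mathcal T_I$. Let $W_{t_0}$ be the closed set of points whose run, started at time $t_0$, stays in $\mathbb B$. By (5), it meets each line parallel to $\delta$ at most once. It is null by Fubini's theorem.

Write $k=\operatorname{softmax}(\omega)$ with $\omega\in\mathbf 1^\perp$. This is a 1-Lipschitz diffeomorphism onto the relative interior of $\Delta$. In the coordinates $(f,\omega)$, on $\{\|f\|\le\rho\}$, the map $T_\eta$ is the identity minus a $\frac12$-Lipschitz map. Hence $x^0\mapsto x^{t_0}$ is injective with a Lipschitz inverse, and the preimage of $W_{t_0}$ is null. Take the union over $t_0$ and the finitely many possible limits. Since $H$ is nondegenerate, it is positive definite at the limit for almost every start.

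In that case $\|\cdot\|_Q=\sqrt Q$ is a norm. By (4), every $T_\eta$ contracts a small $Q$-ball around $x^\star$ by a common factor $\theta<1$. The run from any feasible $x$ in this ball converges to $x^\star$, so Step 1 gives
$$\mathcal L(x)-\mathcal L(x^\star)\ge\tfrac L5\|T_\eta x-x\|^2.$$
Finally, $\|T_\eta x-x\|_Q\ge(1-\theta)\|x-x^\star\|_Q$, which proves (b). ∎

### 4.1 Robustness

The robustness lemma of [13] controls one noisy kernel update. Theorem 2 lets us control every iteration with a single constant.

**Lemma 3.** *Consider a run satisfying the conclusion of Theorem 2(b). There are $C,\epsilon_0>0$ with the following property. Let $\tilde x^t$ be a run with the same steps, a feasible start $\tilde x^0$ and observation $\tilde b$, in which an arbitrary error $\alpha^t$ is added to $g$ at iteration $t$. If $\|\tilde x^0-x^0\|$, $\|\tilde b-b\|$ and all $\|\alpha^t\|$ are at most $\epsilon\le\epsilon_0$, then*
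$$\sup_{t\ge0}\|\tilde x^t-x^t\|\le C\epsilon.$$

**Proof.** On bounded sets, the update is Lipschitz in the feasible iterate, the observation and the error, uniformly in $\eta$. Choose $t_0$ after which $x^t$ stays within half the radius of the $Q$-ball of Step 5. Then $\|\tilde x^t-x^t\|_Q\le C_1\epsilon$ for $t\le t_0$. Afterwards, while $\tilde x^t$ is in the ball,
$$\|\tilde x^{t+1}-x^{t+1}\|_Q\le\theta\|\tilde x^t-x^t\|_Q+C_2\epsilon.$$
For small $\epsilon_0$, induction shows that $\tilde x^t$ never leaves the ball and that the distance is at most $(C_1+C_2/(1-\theta))\epsilon$. ∎

The errors $\alpha^t$ may be adversarial, and they cover inexact evaluation of prox.

### 4.2 Sharpness

**Remark 4.** *Can the exceptional set be dropped?* It cannot. In (Full), take $n=s=2$, $R_0=0$, $R_1=|f_1-f_2|/32$ and $b=(5,9,1)/16$. The point $f^\star=(\frac12,\frac12)$, $k^\star=(\frac34,\frac14)$ is stationary, with $r=(1,-1,1)/16$. It is not a local minimizer, since for $h>0$,
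$$\mathcal L\big(f^\star+h(-1,1),\,k^\star+h(1,-1)\big)-\mathcal L(x^\star)=-h^2/16+O(h^3).$$

Let all steps equal a constant $\eta\le1/(2L)$. Let $T^\flat$ be the smooth map obtained by replacing prox with the projection onto constant images. It agrees with $T_\eta$ wherever $w=f-\nabla_f\ell$ satisfies $|w_2-w_1|\le1/16$. At $x^\star$ we have $w_2-w_1=1/16$.

On the invariant plane $f=(\gamma,\gamma)$, $k=(\kappa,1-\kappa)$, the Jacobian of $T^\flat$ at $x^\star$ is
$$\mathrm{Id}-\eta\begin{pmatrix}13/16&1/8\\3/64&3/32\end{pmatrix},$$
with eigenvalues $1-\eta(29\pm\sqrt{553})/64$. The third eigenvalue is $1-\eta$. All three are distinct and lie in $(0,1)$. The leading eigenvector $z_1$ lies in the plane, and we scale it so that $\dot\kappa=-1$. In the plane, the derivative of $w_2-w_1$ is $\frac34\dot\kappa$.

Complete $z_1$ to an eigenbasis. For small $\tau>0$, the open set
$$\Big\{x^\star+\sum_ia_iz_i:\ 0<a_1<\tau^2,\ |a_2|+|a_3|<\tau a_1\Big\}$$
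is invariant under $T^\flat$ and attracted to $x^\star$, because the nonlinear terms are $O(\tau^2a_1)$. On this set $w_2-w_1=\frac1{16}-\frac34a_1+O(\tau a_1)$, so $T_\eta=T^\flat$. Thus an open set of starting points converges to a point that is not a local minimizer.

**Remark 5.** *Why smooth TV for circular and valid convolution?* With exact TV and $b$ close to its mean $\bar b\mathbf 1$, the image $\bar b\mathbf 1$ minimizes $\mathcal L(\cdot,k)$ for every $k$, and the minimum does not depend on $k$. Quadratic growth then fails on an open set of observations. We leave open whether local minimality alone holds almost surely in that setting.

## 5 Conclusion

For almost every admissible observation, centered PRIDA converges linearly. From almost every start, its limit is a local minimizer and the whole run tolerates persistent noise. Our constants depend on the instance and the run, and we do not bound them in terms of the image size. The limit also need not be the true image and kernel, since the TV model can favor the no-blur solution [12].

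## Appendix: Details of Lemma 1

### A.1 Cells

We use $C^2$ cell decomposition [14, §4]. Given finitely many definable sets and functions, the ambient space has a finite partition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$. The projections of the cells to the first $m$ coordinates form a cell partition of $\mathbb R^m$. Each cell is a $C^2$ manifold that projects submersively onto its base, and it is the graph of a $C^2$ map if the two dimensions agree. Cells that are not open are null.

Apply this to $\mathcal C=\{(b,x):b\in\mathcal B,\ x\text{ is a fixed point for }b\}$, requiring $I$ and $J$ to be constant on each cell. In (Full) we impose one more requirement, stated in A.3. Put the non-open cells of $\mathbb R^m$ into $\mathcal E$. Every later addition to $\mathcal E$ is null and is closed relative to the open cells, so $\mathcal E$ remains closed and null.

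Fix a cell $\mathcal M\subset\mathcal C$ over an open cell $O$. Dots and primes denote derivatives along tangent vectors of $\mathcal M$. Every $\dot b\in\mathbb R^m$ occurs, and always $\dot k\in U_I$.

Consider a point of $\mathcal M$ at which prox is $C^1$ near $w$. Differentiating $f=\operatorname{prox}(f+\xi)$ gives $\dot f\in V$ and $\Pi_V\dot\xi=S\dot f$. Differentiating also $\xi=-\nabla_f\ell$ and $\nabla_k\ell\perp U_J$, we obtain
$$\dot x\in\mathcal T_I,\qquad H(\dot x,\delta)=\langle\dot b,A\delta\rangle\quad\text{for all }\delta\in\mathcal T_J.\tag{6}$$

Let $\delta=(u,v)\in\mathcal N$. By (6), $A\delta=0$. Testing (1) against $(u,0)$ gives $\langle r,u*v\rangle=-\langle(S+\nabla^2R_0)u,u\rangle$, and hence
$$H(\delta,\delta)=-\langle(S+\nabla^2R_0)u,u\rangle\le0.$$
If equality holds, then $Su=\nabla^2R_0\,u=0$. Testing against $(\bar u,0)$ then shows that
$$u*k+f*v=0,\qquad\nabla^2R_0\,u=0,\qquad\langle r,\bar u*v\rangle=0\ \text{ for all }\bar u\in V.\tag{7}$$
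Equality holds in particular for $\delta\in\mathcal N\cap\mathcal T_I$. Both assertions about $H$ will therefore follow once we show that (7) forces $\delta=0$.

### A.2 The setting (Smooth)

Here prox is the identity and $V=\mathbb R^n$. By (7), $u=\gamma\mathbf 1$ for some $\gamma\in\mathbb R$, and $\gamma\mathbf 1+f*v=0$.

*Circular convolution.* Summing the entries gives $\gamma=0$, so $f*v=0$. In the Fourier domain, (7) now says that $\hat f$ and $\hat r$ vanish wherever $\hat v\ne0$. The same then holds for $\hat b=\hat f\hat k-\hat r$. After adding to $\mathcal E$ all $b$ with a zero Fourier coefficient, we get $v=0$.

*Valid convolution.* The last condition in (7) says that the full convolution of $r$ with the reflection of $v$ is zero. Hence $r=0$ or $v=0$. If $r=0$, then $\nabla R_0(f)=0$, so $f$ and $b$ are constant. After adding the constant observations to $\mathcal E$, we get $v=0$, and then $\gamma=0$.

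In both cases $\delta=0$. By (6), $\dot b=0$ now implies $\dot x=0$. So every cell of $\mathcal C$ over $O$ is a graph, and there are finitely many fixed points.

### A.3 The setting (Full)

*Step 1: Roots.* At a fixed point, $f$ minimizes the convex function $\mathcal L(\cdot,k)$. Since $b\in\mathcal B$, we have $\mathcal L(h\mathbf 1,k)<\mathcal L(0,k)$ for small $h>0$. Thus $f\ne0$.

Translate $\Omega$ and $\Gamma$ into $\mathbb N^d$, and encode pixel $p$ as $z^{p_1+Np_2+\dots+N^{d-1}p_d}$ with $N$ large. Arrays become univariate polynomials, convolution becomes multiplication, and $k(1)=1$. Let $\zeta_j$ be the distinct complex roots of $y=fk$, ordered lexicographically by real and imaginary part. Write
$$f=\gamma_f\prod_j(z-\zeta_j)^{\alpha_j},\qquad k=\gamma_k\prod_j(z-\zeta_j)^{\beta_j},\qquad\alpha_j+\beta_j\ge1.$$
These data are semialgebraic in $(f,k)$. We choose the cells so that on each one the number of roots and the exponents are constant, and $\gamma_f,\gamma_k,\zeta_j$ are $C^2$. Then
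$$\frac{\dot f}{f}=\frac{\dot\gamma_f}{\gamma_f}-\sum_j\frac{\alpha_j\dot\zeta_j}{z-\zeta_j},\qquad\frac{\dot k}{k}=\frac{\dot\gamma_k}{\gamma_k}-\sum_j\frac{\beta_j\dot\zeta_j}{z-\zeta_j}.$$
If all $\dot\zeta_j$ vanish, then $\dot f\in\mathbb Rf$, and $\dot k=0$ because $\dot k(1)=0$. This has three consequences.

- **(i)** If $\dot y=0$, then $\dot f=0$ and $\dot k=0$. Indeed, the residues of $\dot y/y$ are $-(\alpha_j+\beta_j)\dot\zeta_j$.
- **(ii)** If $\dot f=0$ and $f\dot k=uk$ for a polynomial $u$, then $\dot k=0$. Indeed, $\dot\zeta_j=0$ when $\alpha_j>0$. When $\alpha_j=0$, the function $\dot k/k=u/f$ has no pole at $\zeta_j$, so again $\dot\zeta_j=0$.
- **(iii)** Symmetrically, if $\dot k=0$ and $\dot fk=fv$ for a polynomial $v$, then $\dot f\in\mathbb Rf$.

*Step 2: Symmetry and finiteness.* For any two points of $\mathcal M$, convexity gives
$$\langle\xi,\bar f-f\rangle\le R_1(\bar f)-R_1(f)\le\langle\bar\xi,\bar f-f\rangle.$$
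Since $\xi$ is $C^1$ on $\mathcal M$, it follows that $\langle\dot\xi,\dot f\rangle\ge0$, and that $R_1(f)$ is $C^2$ on $\mathcal M$ with differential $\langle\xi,df\rangle$. Using $\xi=-\nabla_f\ell$ and $\nabla_k\ell\perp U_I$, the value of $\mathcal L$ has differential $\langle b-y,db\rangle$ on $\mathcal M$. Equality of mixed partial derivatives for these two functions gives
$$\langle\dot\xi,f'\rangle=\langle\xi',\dot f\rangle,\qquad\langle\dot y,b'\rangle=\langle y',\dot b\rangle.\tag{8}$$
If $\dot b=0$, then $\dot y=0$ by (8), and $\dot x=0$ by (i). So $\mathcal M$ is a graph over $O$, which proves finiteness. From now on we regard all quantities as functions of $b\in O$.

*Step 3: Attainable variations.* Fix $b\in O$. By (8), the Jacobian $\partial y/\partial b$ is symmetric. Let $Y$ be its range. For $b'\in Y^\perp$ we have $y'=0$, so $x'=0$ and $r'=-b'$. Consequently, for all $u\in\mathbb R^n$ and all $j$,
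$$\langle\xi',u\rangle=\langle b',uk\rangle,\qquad g_j'=-\langle b',f(e_j-k)\rangle\qquad(b'\in Y^\perp).\tag{9}$$

Define the subspaces
$$Y_f=\{u\in\mathbb R^n:uk\in Y\},\qquad Y_k=\{v\in\mathbb R^s:v(1)=0,\ fv\in Y\}.$$
We claim that *$Y_f$ is exactly the set of derivatives $\dot f$, and $Y_k$ is exactly the set of derivatives $\dot k$.*

For $b'\in Y^\perp$, (8) and (9) give $\langle b',\dot fk\rangle=\langle\xi',\dot f\rangle=\langle\dot\xi,f'\rangle=0$. So $\dot f\in Y_f$. Then $\dot k\in Y_k$, because $f\dot k=\dot y-\dot fk$.

Conversely, given $u\in Y_f$, choose $\dot b$ with $\dot y=uk$. By (i), $u\mapsto\dot f$ is a well-defined linear map $Y_f\to Y_f$. If $\dot f=0$, then (ii) gives $\dot k=0$, so $u=0$. The map is injective, and hence onto.

Similarly, choosing $\dot y=fv$ defines a linear map $v\mapsto\dot k$ from $Y_k$ to itself. If $\dot k=0$, then (iii) gives $v\in\mathbb Rk$, and $v(1)=0$ forces $v=0$. This map is also onto, which proves the claim.

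*Step 4: Strict complementarity and smoothness of prox.* Suppose $j\in J\setminus I$. Then $g_j$ vanishes on $\mathcal M$, so $e_j-k\in Y_k$ by (9). By Step 3, some $\dot k$ equals $e_j-k$, which contradicts $\dot k_j=0$. Thus $J=I$.

Next we show that $b\mapsto w=f+\xi$ is a submersion. Let $u$ be orthogonal to every $\dot w$. For $b'\in Y^\perp$, (9) gives $0=\langle w',u\rangle=\langle b',uk\rangle$, so $u\in Y_f$. Choose $\dot b$ with $\dot f=u$. Then
$$0=\langle\dot w,u\rangle=\|u\|^2+\langle\dot\xi,\dot f\rangle\ge\|u\|^2,$$
and so $u=0$.

By cell decomposition, the definable map prox is $C^1$ with locally constant rank outside a closed null set. The preimage of this set under the submersion $b\mapsto w$ is null and closed in $O$. We add it to $\mathcal E$, for each of the finitely many cells.

*Step 5: Nondegeneracy.* Let $b\in O\setminus\mathcal E$, and let $(u,v)\in\mathcal T_I$ satisfy (7). Define $q\in\mathbb R^n$ by $\langle q,\bar u\rangle=\langle r,\bar u*v\rangle$ for all $\bar u$. Then $q\in V^\perp=\ker P$.

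The fiber $\operatorname{prox}^{-1}(f)=f+\partial R_1(f)$ is convex. By the constant rank theorem, near $w$ it is a manifold with tangent space $\ker P$. Convexity places it inside $w+\ker P$, and equality of dimensions makes it a neighborhood of $w$ in that affine space. Hence $\xi-hq\in\partial R_1(f)$ for small $|h|$.

Consider the curve
$$h\mapsto(b+h\,f*v,\ f,\ k+hv).$$
Along it, for small $|h|$, the residual, $\nabla_k\ell$ and the support of the kernel are unchanged, while $-\nabla_f\ell=\xi-hq$. So the curve lies in $\mathcal C$. Over $O$, the set $\mathcal C$ is a finite union of disjoint continuous graphs, so the curve lies in $\mathcal M$. Its tangent has $\dot f=0$ and $f\dot k=fv=-uk$. By (ii), $v=0$, and then $u=0$. This completes the proof of Lemma 1. ∎

## References

1. T. Chan and C.-K. Wong. Total variation blind deconvolution. *IEEE Trans. Image Process.*, 1998.
2. H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
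3. H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.
4. D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146.
5. D. Drusvyatskiy, A. Ioffe and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.
6. K. Kohn, T. Merkh, G. Montúfar and M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538.
7. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
8. J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations*, 1980.
9. A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
10. M.-H. Nguyen, E. Pauwels and P. Weiss. A Morse–Bott framework for blind inverse problems: local recovery guarantees and the failure of the MAP. arXiv:2508.02923.
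11. I. Panageas, G. Piliouras and X. Wang. Multiplicative weights update as a distributed constrained optimization algorithm: convergence to second-order stationary points almost always. arXiv:1810.05355.
12. D. Perrone and P. Favaro. Total variation blind deconvolution: the devil is in the details. *CVPR*, 2014.
13. S. N. Ravi, R. Mehta and V. Singh. Robust blind deconvolution via mirror descent. arXiv:1803.08137.
14. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
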